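# Stars or Thumbs: Exact Exchange Rates between Review Systems

Claude

*Autonomous unpublished manuscript*

A platform can collect many coarse ratings or fewer fine ones. I determine exactly when coarse ratings are guaranteed to be better, for any number of quality levels and any signals with monotone likelihood ratios. The answer depends on one feature of the fine scale's histograms: the widths $\Delta_x$ of its interior grades, measured in cumulative log-odds. One system of linear inequalities characterizes dominance in all monotone decision problems at every sample size. A second characterizes dominance in posterior variance and entropy at every sample size, and in the speed of learning. In the second sense, a star rating is worth at most $1+\sum_x\tanh(\Delta_x/2)$ binary ratings drawn from an explicit lottery. With two states and a tailored question, the exchange rate for the speed of learning falls to $1+\sum_x\tanh(\Delta_x/4)$. Both formulas are sharp and hold at every signal strength.

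## 1 Introduction

Simple questions get more answers. A platform that replaces five stars with a thumbs-up button hears from more customers and learns less from each. The gain in responses is easy to measure. The loss in information is harder, because it depends on how customers' experiences vary with quality.

Murphy (2025) formalizes this trade-off. With two states and many reviewers, he ranks review systems by the product of their submission rate and a measure of informativeness. He evaluates that measure as signals become uninformative. When taste shocks have density proportional to $\exp(-|s|^\alpha)$, he finds that the best binary review beats a full review whenever it is submitted 3.25 times as often.

A platform needs more than this to choose a scale. Its products have many quality levels, most receive few reviews, and tastes belong to no known family. This paper gives necessary and sufficient conditions for the choice without restricting the number of states, the number of reviewers, the strength of the signals or their functional form.

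The conditions use only rating histograms. If a share $F(x)$ of a product's ratings are at most $x$ stars, the *width* of grade $x$ is $\operatorname{logit}F(x)-\operatorname{logit}F(x-1)$. Suppose that this width is at most $\Delta_x$ at every quality level. I characterize all lotteries over coarser scales that are then guaranteed to do as well as the star scale. For binary reviews, the required increase in submissions is one of three exchange rates.

1. With two states and a question tailored to them, faster learning requires a factor $\kappa_1=1+\sum_x\tanh(\Delta_x/4)$.
2. With any number of states, it requires a factor $\kappa_2=1+\sum_x\tanh(\Delta_x/2)$. The same factor guarantees more accurate estimates of quality at every sample size.
3. Dominance in every monotone decision problem at every sample size requires a factor $\kappa_3$, the value of a small linear program. With $k$ grades of common width $\Delta$, it equals $2+(k-3)(1-e^{-\Delta})$.

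For five stars, the rates are as follows.

| Largest width | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ |
|---|---|---|---|
| 0.5 | 1.37 | 1.73 | 2.79 |
| 1.0 | 1.73 | 2.39 | 3.26 |
| 1.5 | 2.08 | 2.91 | 3.55 |

For comparison, the widths of a uniform five-star histogram are below 1. In a Netflix test, a thumbs prompt drew about three times as many ratings as a five-star prompt (see Hu, Ahn, and Jasin (2026)).

Two lessons for design follow. First, a platform without a model of tastes should vary its question across reviewers. In the last row of the table, a single fixed cutoff must be answered 20 times as often as the stars to give the guarantee that a lottery gives at 2.91. Second, threshold questions are enough for fast learning. Below $\kappa_2$, there is one environment in which stars outperform every lottery over binary questions, even one chosen with full knowledge of that environment.

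Section 2 sets up the model and Section 3 gives the two characterizations. Section 4 derives the exchange rates and optimal designs. Section 5 allows for self-selected reviewers and non-nested scales, and Section 6 concludes. The Appendix contains the proofs.

### 1.1 Related Literature

The participation model and the linear role of submission rates in the speed of learning come from Murphy (2025). Hu, Ahn, and Jasin (2026) study a similar choice of format under Gaussian tastes, and calibrate a five-point answer at about 1.7 binary answers. Garg and Johari (2019) and Shan, Sun, and Wang (2026) optimize binary ratings when the designer controls the response curve, and the latter show the value of using several curves. Acemoglu et al. (2022) compare rating systems when participation does not respond to fineness.

In information theory, Bhatt et al. (2021), Pensia, Jog, and Loh (2023), and Kazemi, Pensia, and Jog (2025) bound the loss from quantizing a two-state experiment. Their bounds are in terms of the alphabet size or the logarithm of the divergence, and are tight up to constant factors. The bounds here are exact functions of the widths, and two of them also cover many states and finite samples. That many states call for several quantizers goes back to Tsitsiklis (1988).

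The weak-signal limit of $\kappa_1$ has close antecedents. Klusowski (2020) shows that one split explains at least a share $1/(1+\log 2n)$ of the variance of a monotone function on $n$ equally likely points. The profile $\sqrt{z(1-z)}$ in my sharpness example underlies the maximin contrast of Abelson and Tukey (1963). The main work in Theorem 3 is to show that stronger signals never lose more. The weights in Corollary 1 appear in Leinster and Willerton's (2013) formula for the magnitude of a finite subset of the line.

The orders I use are those of Blackwell (1951), Lehmann (1988), and Moscarini and Smith (2002); see also Mu et al. (2021). Kim and Obara (2024) measure how far a given pair of experiments is from Blackwell dominance. Two techniques come from work on less noisy channels: passing from quadratic comparisons to other divergences (Makur and Polyanskiy (2018)), and replacing observations one at a time (Polyanskiy and Wu (2020)).

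## 2 Model

The state $\theta$ lies in a finite set $\Theta\subset\mathbb R$ with at least two elements. Each of $N$ reviewers has a real signal. Given $\theta$, signals are independent with density $f_\theta$. The densities have a common support and satisfy the monotone likelihood ratio property (MLRP): $f_{\theta'}/f_\theta$ is nondecreasing whenever $\theta'>\theta$.

A *review system* $r$ is a measurable map from signals to a finite set of reviews. A reviewer shown a system with $m$ possible reviews submits with probability $p_m\in(0,1)$, independently of everything else. The rate $p_m$ is nonincreasing in $m$.

A *design* $\sigma$ is a finitely supported lottery over review systems, drawn independently for each reviewer. The platform sees which system was shown and any review submitted. If $r$ has $m$ reviews, write $w_r=\sigma(r)p_m$ for the probability that a reviewer submits a review of type $r$.

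The *benchmark* shows every reviewer the same scale with $k\ge3$ grades. Cutoffs $\tau_1<\dots<\tau_{k-1}$ turn the signal into a grade $X\in\{1,\dots,k\}$, so cutoff $j$ separates grades $j$ and $j+1$. Let $P_\theta$ be the histogram of $X$ in state $\theta$, and $F_\theta$ its distribution function. I assume that the histograms have full support and differ across states. An *environment* consists of the states, the densities and the cutoffs.

**Definition 1.** Under a histogram with distribution function $F$, the *width* of grade $x\in\{2,\dots,k-1\}$ is
$$\log\frac{F(x)}{1-F(x)}-\log\frac{F(x-1)}{1-F(x-1)}.$$
For $\Delta=(\Delta_2,\dots,\Delta_{k-1})\in(0,\infty)^{k-2}$, let $\mathcal E(\Delta)$ be the set of environments in which each such grade $x$ has width at most $\Delta_x$ in every state. Set $\Delta_1=\Delta_k=\infty$.

A set $T\subseteq\{1,\dots,k-1\}$ defines the review system that keeps only the cutoffs in $T$. It has $|T|+1$ reviews. A *threshold design* is a lottery over such sets. The benchmark is $T^*=\{1,\dots,k-1\}$.

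A *decision problem* consists of a full-support prior, finitely many actions and a utility $u(a,\theta)$. It is *generic* if each state has a unique optimal action and these actions are not all the same. It is *monotone* if the actions can be ordered so that, for each $a'>a$, the difference $u(a',\theta)-u(a,\theta)$ is nonpositive below some state and nonnegative above it. With two states $L<H$, every problem is monotone: order the actions by $u(a,H)-u(a,L)$.

### 2.1 Discussion of Model

Every environment belongs to some $\mathcal E(\Delta)$, so the widths classify environments without excluding any. A platform can estimate them from the histograms of established products across the range of quality.

Bounded widths do not mean weak signals. If the signal is $\theta$ plus a standard logistic shock, grade $x$ has width $\tau_x-\tau_{x-1}$ in every state, however far apart the states are.

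The MLRP holds whenever the signal is quality plus a log-concave shock. The model therefore contains the location model of Murphy (2025). As in that paper, reviews are truthful and the design is fixed in advance.

## 3 Ranking Review Systems

Place cutoff $j$ on the line at $\ell_j=\Delta_2+\dots+\Delta_j$, with $\ell_1=0$, $\ell_0=-\infty$ and $\ell_k=\infty$. Given $T$, let $j^-$ be the largest element of $T\cup\{0\}$ that is at most $j$. Let $j^+$ be the smallest element of $T\cup\{k\}$ that is at least $j$. Both characterizations depend only on the distances
$$d_T^-(j)=\ell_j-\ell_{j^-},\qquad d_T^+(j)=\ell_{j^+}-\ell_j .$$

### 3.1 Monotone Decision Problems

For a threshold design, define
$$B(\sigma)=\min_{1\le j<k}\ \min\Big\{\sum_T w_Te^{-d_T^-(j)},\ \sum_T w_Te^{-d_T^+(j)}\Big\}.$$

**Theorem 1.** *Fix $N\ge1$ and a threshold design $\sigma$. The design gives at least the benchmark's expected utility in every environment in $\mathcal E(\Delta)$ and every monotone decision problem if and only if $B(\sigma)\ge p_k$. The condition is necessary even among two-state environments.*

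With two states, this is Blackwell dominance. The condition does not depend on $N$.

For intuition, suppose that a grade above cutoff $j$ would lead the platform to raise its action. A coarse review confirms this event only when the grade is above $j^+$. That happens at least a fraction $e^{-d_T^+(j)}$ of the time, and by the MLRP these are the occasions on which raising the action pays most.

### 3.2 Estimation and the Speed of Learning

The decision problems that make Theorem 1 tight depend on the most extreme evidence. Estimation and long-run learning are less demanding. Define
$$R_T(j)=1-\frac{2}{\coth\!\big(d_T^-(j)/2\big)+\coth\!\big(d_T^+(j)/2\big)},\qquad G(\sigma)=\min_{1\le j<k}\sum_Tw_TR_T(j),$$
where $\coth0=\infty$ and $\coth\infty=1$. Let $h_j=\mathbb 1\{X>j\}$, and write $\mathbb E[\,\cdot\mid T]$ for expectation given the review of type $T$.

**Lemma 1.** *Let $X$ have a full-support histogram with widths at most $\Delta$. For every threshold design and every nondecreasing function $g$ of $X$,*
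$$\sum_Tw_T\operatorname{Var}\big(\mathbb E[g\mid T]\big)\ge G(\sigma)\operatorname{Var}(g).$$
*If the widths equal $\Delta$, then $\operatorname{Var}(\mathbb E[h_j\mid T])=R_T(j)\operatorname{Var}(h_j)$.*

The hardest monotone function to recover is therefore a single step. A design needs to be checked against only $k-1$ cases, and these determine its performance in all environments.

**Theorem 2.** *Let $\sigma$ be a threshold design.*

*(i) Suppose $G(\sigma)\ge p_k$. In every environment in $\mathcal E(\Delta)$, for every full-support prior and every $N$, the expected posterior variance of each nondecreasing function of $\theta$ is weakly lower under $\sigma$ than under the benchmark. So is the expected posterior entropy.*

*(ii) Suppose $G(\sigma)>p_k$. In every environment in $\mathcal E(\Delta)$ and every generic decision problem, $\sigma$ gives strictly higher expected utility than the benchmark for all large $N$.*

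*(iii) Suppose $G(\sigma)<p_k$. In some environment in $\mathcal E(\Delta)$, for all large $N$, the benchmark gives a strictly lower probability of misidentifying the state, expected posterior variance of $\theta$, and expected posterior entropy.*

Part (i) covers, for example, the surplus of later consumers with linear demand, which is quadratic in expected quality. Part (ii) does not require a monotone problem.

The platform could also place new cutoffs, or ask questions such as whether an experience was extreme. Neither improves the guarantee. Let $G_m$ be the maximum of $G(\sigma)$ over threshold designs whose systems have at most $m$ reviews.

**Proposition 1.** *If $G_m<p_k$, there is a single environment in $\mathcal E(\Delta)$, with $k$ states, in which the conclusion of Theorem 2(iii) holds for every design whose systems have at most $m$ reviews.*

## 4 Application: Binary Reviews

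A binary threshold design asks whether the experience was above cutoff $j$, with $j$ drawn at random. Since $R_{\{i\}}(j)=e^{-|\ell_i-\ell_j|}$, the optimal lottery can be found explicitly.

**Corollary 1.** *$G_2=p_2/\kappa_2$, where*
$$\kappa_2=1+\sum_{x=2}^{k-1}\tanh(\Delta_x/2).$$
*The unique maximizer asks about cutoff $j$ with probability*
$$\frac{\tanh(\Delta_j/2)+\tanh(\Delta_{j+1}/2)}{2\kappa_2}.$$

Thus this lottery learns faster than the benchmark throughout $\mathcal E(\Delta)$ if $p_2/p_k>\kappa_2$. No binary design does so if $p_2/p_k<\kappa_2$. A fixed cutoff $i$ instead needs the ratio $\max_je^{|\ell_i-\ell_j|}$. Randomizing reduces the cost of coarsening from exponential to at most linear in the total width.

**Corollary 2.** *Some binary threshold design satisfies the condition of Theorem 1 if and only if $p_2/p_k\ge\kappa_3$, where $\kappa_3$ is the minimum of $\sum_ic_i$ over $c\ge0$ subject to*
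$$\sum_{i\le j}c_ie^{-(\ell_j-\ell_i)}\ge1\quad\text{and}\quad\sum_{i\ge j}c_ie^{-(\ell_i-\ell_j)}\ge1\qquad(1\le j<k).$$
*If the widths weakly decrease up to some interior grade $x^*$ and weakly increase after it, then*
$$\kappa_3=2+\sum_{\substack{1<x<k\\x\ne x^*}}\big(1-e^{-\Delta_x}\big).$$

### 4.1 Two States and a Tailored Question

Now let $\Theta=\{L,H\}$, and let the platform choose its question knowing the environment. For distributions $P$ and $Q$, write
$$D_\lambda(P,Q)=1-\sum P^\lambda Q^{1-\lambda}.$$
Let $D_\lambda(r)$ be this divergence between the distributions of a submitted review in states $L$ and $H$. The learning efficiency of Murphy (2025) is $\nu(r)=\max_{\lambda\in[0,1]}D_\lambda(r)$.

**Theorem 3.** *Let $\kappa_1=1+\sum_{x=2}^{k-1}\tanh(\Delta_x/4)$.*

*(i) In every two-state environment in $\mathcal E(\Delta)$ and for every $\lambda\in(0,1)$,*
$$D_\lambda(T^*)\le\kappa_1\max_jD_\lambda(\{j\}).$$
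*Hence $\nu(T^*)\le\kappa_1\nu(\{j\})$ for some $j$. If $p_2/p_k>\kappa_1$, asking everyone about that cutoff strictly beats the benchmark in every generic decision problem for all large $N$.*

*(ii) If $p_2/p_k<\kappa_1$, there is a two-state environment in $\mathcal E(\Delta)$ in which the benchmark strictly beats every binary design, in every generic decision problem, for all large $N$. Its signals are quality plus a log-concave shock.*

A full review is at least as informative as the benchmark, and $\kappa_1\to k-1$ as the widths grow. Part (ii) therefore shows that no constant such as 3.25 covers all log-concave tastes. A large loss, however, requires that extreme grades be rare.

**Corollary 3.** *Fix an environment with lowest state $\underline\theta$ and highest state $\overline\theta$. Let $\Delta_x$ be the largest width of grade $x$ across states, and let $\Lambda=-\log\big(P_{\overline\theta}(1)P_{\underline\theta}(k)\big)$. Whatever the number of grades,*
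$$\kappa_1\le1+\Lambda/4\qquad\text{and}\qquad\kappa_2\le1+\Lambda/2.$$

For example, suppose the best products get the bottom grade 5% of the time, and the worst get the top grade 5% of the time. Then $\kappa_1<2.5$ and $\kappa_2<4$, even for a hundred-point scale.

### 4.2 More than Two Reviews

Take numbers $\iota_j\in[0,1]$ that sum to $m-1$, and lay intervals of lengths $\iota_1,\dots,\iota_{k-1}$ end to end. Shift the integer grid by a uniform random amount, and keep cutoff $j$ when the grid meets the $j$th interval. This is the systematic sample of Madow (1949). It keeps exactly $m-1$ cutoffs, and keeps cutoff $j$ with probability $\iota_j$. Call the resulting design a *sliding scale*.

**Proposition 2.** *Among threshold designs that use exactly $m-1$ cutoffs and keep each cutoff $j$ with probability $\iota_j$, the sliding scale maximizes both $B$ and $G$.*

The choice of a lottery over $m$-point scales thus reduces to the choice of $k-1$ numbers.

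## 5 Extensions

### 5.1 Self-Selected Reviewers

Reviewers with extreme experiences may be more likely to respond. Following the separable specification of Murphy (2025), let a reviewer with signal $s$ submit with probability $p_mq(s)$, where $q:\mathbb R\to(0,1]$ is measurable. Silence is now informative. Redefine $P_\theta$, and hence the widths, using submitted reviews only.

**Proposition 3.** *The sufficiency part of Theorem 1, Theorem 2(i)–(ii) and Theorem 3(i) hold for every $q$.*

The platform can therefore choose its design from the histograms it observes, without correcting them for selection.

### 5.2 Non-Nested Scales

To compare designs with a benchmark that does not refine them, let $X$ be the common refinement of all the scales involved. The benchmark is then some nonempty $T^*\subseteq\{1,\dots,k-1\}$.

**Proposition 4.** *Theorems 1 and 2 hold for this benchmark, with the minima in $B$ and $G$ taken over $j\in T^*$ and with $p_{|T^*|+1}$ in place of $p_k$.*

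## 6 Conclusion

Submission rates and grade widths determine whether a coarse design is guaranteed to beat a fine scale. They also determine the design with the best guarantee. No parametric model of tastes is needed, and the main comparisons hold for any number of states and reviewers.

Three questions remain open. I have not treated designs that adapt to earlier reviews. The tailored two-state rate is determined only for binary questions. Finally, Proposition 1 rules out gains from non-threshold questions for the speed of learning, but not for the stronger order of Theorem 1.

## References

Abelson, R. P. and J. W. Tukey (1963): "Efficient utilization of non-numerical information in quantitative analysis: General theory and the case of simple order". *Annals of Mathematical Statistics* 34(4).

Acemoglu, D., A. Makhdoumi, A. Malekian, and A. Ozdaglar (2022): "Learning from reviews: The selection effect and the speed of learning". *Econometrica* 90(6).

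Bhatt, A., B. Nazer, O. Ordentlich, and Y. Polyanskiy (2021): "Information-distilling quantizers". *IEEE Transactions on Information Theory* 67(4).

Blackwell, D. (1951): "Comparison of experiments". *Proceedings of the Second Berkeley Symposium*.

Chernoff, H. (1952): "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations". *Annals of Mathematical Statistics* 23(4).

Garg, N. and R. Johari (2019): "Designing optimal binary rating systems". *AISTATS*.

Hu, R., H.-S. Ahn, and S. Jasin (2026): "Designing customer feedback for subscription boxes". arXiv:2610.34726.

Karlin, S. and H. Rubin (1956): "The theory of decision procedures for distributions with monotone likelihood ratio". *Annals of Mathematical Statistics* 27(2).

Kazemi, H., A. Pensia, and V. Jog (2025): "The sample complexity of distributed simple binary hypothesis testing under information constraints". arXiv:2506.13686.

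Kim, D. and I. Obara (2024): "Weighted garbling". arXiv:2410.21694.

Klusowski, J. M. (2020): "Sparse learning with CART". *NeurIPS*.

Lehmann, E. L. (1988): "Comparing location experiments". *Annals of Statistics* 16(2).

Leinster, T. and S. Willerton (2013): "On the asymptotic magnitude of subsets of Euclidean space". *Geometriae Dedicata* 164.

Madow, W. G. (1949): "On the theory of systematic sampling, II". *Annals of Mathematical Statistics* 20(3).

Makur, A. and Y. Polyanskiy (2018): "Comparison of channels: Criteria for domination by a symmetric channel". *IEEE Transactions on Information Theory* 64(8).

Moscarini, G. and L. Smith (2002): "The law of large demand for information". *Econometrica* 70(6).

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021): "From Blackwell dominance in large samples to Rényi divergences and back again". *Econometrica* 89(1).

Murphy, M. J. H. (2025): "Reviews or ratings: Quantifying information loss from coarsening". Working paper, University of Pennsylvania.

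Pensia, A., V. Jog, and P.-L. Loh (2023): "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities". arXiv:2206.02765.

Polyanskiy, Y. and Y. Wu (2020): "Application of the information-percolation method to reconstruction problems on graphs". *Mathematical Statistics and Learning* 2(1).

Prékopa, A. (1973): "On logarithmic concave measures and functions". *Acta Scientiarum Mathematicarum* 34.

Shan, L., A. Sun, and J. Wang (2026): "Two is better than one: Optimizing binary rating scales for online platforms". arXiv:2611.23626.

Tsitsiklis, J. N. (1988): "Decentralized detection by a large number of sensors". *Mathematics of Control, Signals and Systems* 1.

## A Proofs

I use two published results.

**Theorem (Chernoff 1952).** *For distributions $P,Q$ with the same finite support,*
$$\Big(\sum\min\{P^{\otimes N},Q^{\otimes N}\}\Big)^{1/N}\to1-\max_{\lambda\in[0,1]} D_\lambda(P,Q).$$

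**Theorem (Prékopa 1973).** *Integrating a log-concave function over one of its variables gives a log-concave function of the others.*

Any distinct full-support histograms with the MLRP define an environment: given grade $x$, draw the signal uniformly from $(x-1,x]$. I use this construction whenever only histograms are specified.

### A.1 Proofs for Section 3

Fix a function $\Psi$ of the platform's belief. Let $V_\pi(T)$ be the expected increase in $\Psi$ from one submitted review of type $T$, starting from belief $\pi$.

**Lemma 2.** *Suppose $\sum_Tw_TV_\pi(T)\ge p_kV_\pi(T^*)$ for every full-support $\pi$. Then, for every $N$, the expected final value of $\Psi$ is weakly higher under $\sigma$ than under the benchmark.*

*Proof.* Switch the reviewers from the benchmark to $\sigma$ one at a time. At each switch, condition on the observations from the other $N-1$ reviewers. These give a full-support belief $\pi$, and they do not change the distribution of the remaining observation given $\theta$. The hypothesis at $\pi$ shows that the switch weakly raises the expectation of $\Psi$. □

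*Proof of Theorem 1.* **Sufficiency.** Let $\Psi(\pi)=\max_a\sum_\theta\pi_\theta u(a,\theta)$. By Lemma 2, it suffices to show
$$\sum_Tw_TV_\pi(T)\ge B(\sigma)V_\pi(T^*).\tag{1}$$

I begin with the sign argument of Karlin and Rubin (1956). Let $\delta(\theta)$ be nonpositive below $\theta_0$ and nonnegative above it. For weights $c_\theta\ge0$ and nondecreasing $\rho_\theta$,
$$\sum_\theta c_\theta\delta(\theta)\rho_\theta\ge\rho_{\theta_0}\sum_\theta c_\theta\delta(\theta).\tag{2}$$
Take $c_\theta=\pi_\theta P_\theta(x)$ and $\rho_\theta=P_\theta(x')/P_\theta(x)$ with $x'>x$. It follows that if $\mathbb E[\delta\mid X=x]$ is nonnegative, or positive, then it remains so at all higher grades.

Let $a(x)$ be the highest optimal action after grade $x$, and $a_0$ the highest optimal action at $\pi$. By the preceding observation, $a(\cdot)$ is nondecreasing and $a(1)\le a_0\le a(k)$. Put $\overline a(x)=\max\{a(x),a_0\}$ and $\underline a(x)=\min\{a(x),a_0\}$, and define
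$$\delta_j=u(\overline a(j+1),\cdot)-u(\overline a(j),\cdot),\qquad\delta'_j=u(\underline a(j),\cdot)-u(\underline a(j+1),\cdot).$$
Telescoping gives $V_\pi(T^*)=\sum_j(U_j+U_j')$, where
$$U_j=\mathbb E[\delta_j\mathbb 1\{X>j\}],\qquad U'_j=\mathbb E[\delta'_j\mathbb 1\{X\le j\}].$$
If $\overline a(j+1)>\overline a(j)$, then $\overline a(j+1)$ is optimal at grade $j+1$. So $\mathbb E[\delta_j\mid X=x]\ge0$ for all $x>j$, and $U_j\ge0$. Symmetrically, $U_j'\ge0$.

Suppose a review of type $T$ reveals that $x_1\le X\le x_2$. Let the platform take the median of $a(x_1)$, $a_0$ and $a(x_2)$. Its gain over $a_0$ is
$$[u(\overline a(x_1),\theta)-u(a_0,\theta)]+[u(\underline a(x_2),\theta)-u(a_0,\theta)].$$
Now $x_1>j$ exactly when $X>j^+$, and $x_2\le j$ exactly when $X\le j^-$. Telescoping again,
$$V_\pi(T)\ge\sum_j\Big(\mathbb E[\delta_j\mathbb 1\{X>j^+\}]+\mathbb E[\delta'_j\mathbb 1\{X\le j^-\}]\Big).$$

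The ratio $\rho_\theta=(1-F_\theta(j^+))/(1-F_\theta(j))$ is nondecreasing in $\theta$ by the MLRP. It is at least $e^{-d_T^+(j)}$ by the bound on widths. Applying (2) with $c_\theta=\pi_\theta(1-F_\theta(j))$ bounds the first expectation below by $e^{-d_T^+(j)}U_j$. Symmetrically, the second is at least $e^{-d_T^-(j)}U_j'$. Summing with weights $w_T$ gives (1).

**Necessity.** By symmetry, suppose $\sum_Tw_Te^{-d_T^-(j)}<p_k$ for some $j$. Take a histogram $P_H$ with widths slightly below $\Delta$, and shift all its cumulative log-odds toward $-\infty$. Then $F_H(j^-)/F_H(j)$ can be made arbitrarily close to $e^{-d_T^-(j)}$. We may therefore assume
$$\sum_Tw_TF_H(j^-)<p_kF_H(j).\tag{3}$$
Let $P_L/P_H$ equal $\gamma>1$ on $\{X\le j\}$ and a constant elsewhere. For $\gamma$ near 1, this environment is in $\mathcal E(\Delta)$.

The likelihood ratio of $L$ to $H$ from $N$ reviewers is at most $\gamma^N$. It equals $\gamma^N$ exactly when all of them submit reviews revealing $X\le j$. In state $H$, the probabilities of this event under $\sigma$ and under the benchmark are the $N$th powers of the two sides of (3).

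Take a uniform prior and two actions. One pays 0. The other pays 1 in state $L$ and $-b$ in state $H$, where $b<\gamma^N$ exceeds every other attainable likelihood ratio. The platform's value is $(\gamma^N-b)/2$ times the probability above. By (3), it is strictly higher under the benchmark. □

*Proof of Lemma 1.* Let $z_j=\Pr(X\le j)$. For $i\le j$, we have $\operatorname{Cov}(h_i,h_j)=z_i(1-z_j)$. If $T$ contains a cutoff in $[i,j]$, the covariance conditional on the review is zero. Otherwise only the cell between $j^-$ and $j^+$ contributes, and
$$\frac{\mathbb E\operatorname{Cov}(h_i,h_j\mid T)}{\operatorname{Cov}(h_i,h_j)}=\frac{z_i-z_{j^-}}{z_i}\cdot\frac{z_{j^+}-z_j}{(1-z_j)(z_{j^+}-z_{j^-})}.$$
This ratio is largest at $i=j$.

Let $y^-$ and $y^+$ be the log-odds distances from $z_j$ to $z_{j^-}$ and $z_{j^+}$. Two probabilities $z<z'$ at log-odds distance $y$ satisfy $1-e^{-y}=(z'-z)/(z'(1-z))$. So the ratio at $i=j$ equals
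$$\frac{(1-e^{-y^-})(1-e^{-y^+})}{1-e^{-y^--y^+}}=\frac2{\coth(y^-/2)+\coth(y^+/2)}\le1-R_T(j),$$
with equality when the widths equal $\Delta$. This proves the second claim. It also gives
$$\operatorname{Cov}\big(\mathbb E[h_i\mid T],\mathbb E[h_j\mid T]\big)\ge R_T(j)\operatorname{Cov}(h_i,h_j)\qquad(i\le j).$$
Summing with weights $w_T$ bounds the left side below by $G(\sigma)\operatorname{Cov}(h_i,h_j)$, for every pair $i,j$. A nondecreasing $g$ is a constant plus a nonnegative combination of the $h_j$, so the first claim follows. □

For two signal distributions $P,Q$ and a review system $r$, define
$$I_r(t)=\sum_{\text{cells }C\text{ of }r}\frac{(P(C)-Q(C))^2}{(1-t)P(C)+tQ(C)},\qquad t\in[0,1].$$
Let $\mathbb E_\lambda$ denote expectation over $t$ with density proportional to $t^\lambda(1-t)^{1-\lambda}$.

**Lemma 3.** *For $\lambda\in(0,1)$, the divergence between the reviews under $P$ and $Q$ is $D_\lambda(r)=\frac{\lambda(1-\lambda)}2\,\mathbb E_\lambda I_r(t)$.*

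*Proof.* It suffices to sum the following identity over cells:
$$\lambda y+(1-\lambda)z-y^\lambda z^{1-\lambda}=\frac{\lambda(1-\lambda)}2\,\mathbb E_\lambda\frac{(y-z)^2}{v},\qquad v=(1-t)y+tz.$$
The substitution $t'=tz/v$ gives $\mathbb E_\lambda v^{-3}=y^{\lambda-2}z^{-1-\lambda}$. The second derivative of $(y-z)^2/v$ in $y$ is $2z^2/v^3$. Hence both sides have the same second derivative in $y$. Both vanish, together with their first derivatives, at $y=z$. □

For two states $\theta,\theta'$, one reviewer's observation under a design has divergence $\sum_rw_rD_\lambda(r)$. Let $\nu_{\theta\theta'}(\sigma)$ be its maximum over $\lambda$.

**Lemma 4.** *In a generic decision problem, the $N$th root of the expected loss relative to full information converges to $1-\min\nu_{\theta\theta'}(\sigma)$. The minimum is over pairs of states with different optimal actions.*

*Proof.* For each such pair, let $e_N$ be the sum in Chernoff's theorem. No action is optimal in both states, so the loss is at least a constant times $e_N$. Acting as if the maximum-likelihood state were true loses at most a constant times the sum of $e_N$ over these pairs. □

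**Lemma 5.** *Let $f$ be a fixed density. Suppose that, as $\mu\to0$, the ratios $f_\theta/f$ and $f_{\theta'}/f$ tend to 1 uniformly, and $(f_{\theta'}-f_\theta)/(\mu f)\to g$ in $L^2(f)$. Then, uniformly over designs,*
$$\nu_{\theta\theta'}(\sigma)=\frac{\mu^2}8\Big(\sum_rw_r\operatorname{Var}_f\big(\mathbb E_f[g\mid r]\big)+o(1)\Big).$$

*Proof.* The function $g$ has mean zero, and conditional expectation is a contraction in $L^2(f)$. So $I_r(t)/\mu^2\to\operatorname{Var}_f(\mathbb E_f[g\mid r])$, uniformly in $r$ and $t$. Apply Lemma 3 and maximize $\lambda(1-\lambda)/2$. □

*Proof of Theorem 2.* The bound on the width of grade $x$ can be written as
$$F(x)\le\frac{e^{\Delta_x}F(x-1)}{1+(e^{\Delta_x}-1)F(x-1)}.$$
The right side is concave in $F(x-1)$. Hence every mixture of the $P_\theta$ has widths at most $\Delta$.

**Variance.** Let $\Psi(\pi)=-\operatorname{Var}_\pi\phi(\theta)$ with $\phi$ nondecreasing. By the MLRP, $g(x)=\mathbb E[\phi\mid X=x]$ is nondecreasing. Moreover $V_\pi(T)=\operatorname{Var}(\mathbb E[g\mid T])$, computed under the mixture $\sum_\theta\pi_\theta P_\theta$. Lemmas 1 and 2 give the claim.

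**Entropy.** Let $P,Q$ be histograms with widths at most $\Delta$ and with $Q/P$ nondecreasing. Apply Lemma 1 to the histogram $M=(1-t)P+tQ$ and the nondecreasing, mean-zero function $g=(Q-P)/M$. This gives
$$\sum_Tw_TI_T(t)\ge G(\sigma)I_{T^*}(t)\qquad\text{for all }t\in[0,1].\tag{4}$$

Let $H_T(t)$ be the mutual information between a review of type $T$ and a binary state that selects $Q$ with probability $t$ and $P$ otherwise. Then $H_T''=-I_T$ and $H_T(0)=H_T(1)=0$. By (4), the function $\sum_Tw_TH_T-G(\sigma)H_{T^*}$ is concave, and so it is nonnegative.

For a general state and a review $Y$, the chain rule gives
$$\operatorname{MI}(\theta;Y)=\sum_{s\in\Theta}\Pr(\theta\ge s)\operatorname{MI}\big(\mathbb 1\{\theta>s\};Y\mid\theta\ge s\big).$$
Each nonzero term compares $P_s$ with a mixture of higher states, which is a pair of the kind just treated. Thus $\sum_Tw_TV_\pi(T)\ge G(\sigma)V_\pi(T^*)$ when $\Psi$ is minus the entropy. Lemma 2 completes part (i).

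**Part (ii).** By (4) and Lemma 3, every pair of states satisfies $\sum_Tw_TD_\lambda(T)\ge G(\sigma)D_\lambda(T^*)$. So each $\nu_{\theta\theta'}$ is strictly larger under $\sigma$ than under the benchmark. Apply Lemma 4.

**Part (iii).** Choose widths $\Delta'$ slightly below $\Delta$, so that $G'(\sigma)<p_k$, where $G'$ is computed with $\Delta'$. Let $M$ be a histogram with widths exactly $\Delta'$, and let $e_j$ be $h_j$ standardized under $M$. Define
$$P_\theta\propto M\exp\Big(\mu\sum_{j<\theta}e_j\Big),\qquad\theta=1,\dots,k.\tag{5}$$
For small $\mu>0$, this environment is in $\mathcal E(\Delta)$. Lemma 5 applies to each pair $\theta<\theta'$, with $g=\sum_{\theta\le j<\theta'}e_j$.

The $e_j$ are positively correlated, so $\operatorname{Var}g\ge1$. Under the benchmark, every pair therefore has efficiency at least $\frac{\mu^2}8(p_k+o(1))$. Let $j$ attain the minimum in $G'(\sigma)$. By Lemma 1, the pair $(j,j+1)$ has efficiency $\frac{\mu^2}8(G'(\sigma)+o(1))$ under $\sigma$. Fix $\mu$ small. By Lemma 4, the least probability $e$ of misidentifying the state decays at a strictly faster exponential rate under the benchmark.

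The expected posterior variance of $\theta$ lies between two constant multiples of $e$. The expected posterior entropy is at least $e$, and is $O(e\log(1/e))$ by Fano's inequality. Both therefore decay at the same exponential rate as $e$. □

**Lemma 6.** *Fix a full-support histogram. Let $Y$ be generated from $X$ by a stochastic map with at most $m$ values. Some lottery over sets $T$ with $|T|\le m-1$ satisfies*
$$\mathbb E_T\operatorname{Var}(\mathbb E[h_j\mid T])\ge\operatorname{Var}(\mathbb E[h_j\mid Y])\qquad\text{for every }j.$$

*Proof.* Assign to each review the vector of these $k-1$ variances. Let $\mathcal P$ be the convex hull of the vectors of all partitions of the grades into at most $m$ cells. A stochastic map is a lottery over deterministic maps, and revealing which map was used weakly raises every coordinate. So the vector of any stochastic map with at most $m$ values lies weakly below a Pareto-efficient point of $\mathcal P$. Such a point is a mixture of efficient partitions. It remains to show that the cells of an efficient partition are intervals.

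Suppose that two cells $C,C'$ are interleaved. Condition on $C\cup C'$, and lay its grades out in order on $[0,1]$, with lengths equal to their conditional probabilities. Put
$$\alpha=|C|,\qquad J(z)=|C\cap[0,z]|-\alpha z.$$
Each cutoff $j$ corresponds to a point $z\in[0,1]$. Up to the factor $\Pr(C\cup C')$, separating $C$ from $C'$ contributes $J(z)^2/(\alpha(1-\alpha))$ to coordinate $j$. Splitting $[0,1]$ at a point $v$ instead contributes $J_v(z)^2/(v(1-v))$, where $J_v(z)=\min\{z,v\}-zv$.

The function $J$ is piecewise linear with slopes $1-\alpha$ and $-\alpha$. Its zeros divide $[0,1]$ into finitely many intervals. Consider one of them, $[c,c+b]$. On it, $|J|$ lies below a tent of height $\alpha(1-\alpha)b$. The tent peaks at $v=c+\alpha b$ if $J$ is positive there, and at $v=c+(1-\alpha)b$ if $J$ is negative. The tent $J_v$ peaks at the same point, with height $v(1-v)$ and a wider base. Hence
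$$|J|\le\frac{\alpha(1-\alpha)b}{v(1-v)}\,J_v\qquad\text{on }[c,c+b].$$
The point $v$ is an average that puts weight $b$ on $\alpha$ or $1-\alpha$, and the remaining weight on a point of $[0,1]$. By concavity, $v(1-v)\ge b\,\alpha(1-\alpha)$. Therefore
$$\frac{J^2}{\alpha(1-\alpha)}\le b\,\frac{J_v^2}{v(1-v)}\qquad\text{on }[c,c+b].$$

Now choose each interval with probability equal to its length, and split at its peak. This lottery weakly improves every coordinate. If there are several intervals, the improvement is strict at every $z\in(0,1)$, because the other intervals add positive terms. If there is only one, equality at all cutoffs would force $C$ to be $[0,\alpha]$ or $[1-\alpha,1]$, contrary to interleaving.

Each new split gives a stochastic map with at most $m$ values. So the improved vector lies weakly below a point of $\mathcal P$, and the original partition is not efficient. □

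*Proof of Proposition 1.* By continuity, choose $\Delta'$ slightly below $\Delta$ with $G_m'<p_k$, and use environment (5). The signal is uniform within each grade, so every review system is a state-independent stochastic map of $X$.

Given any design, replace each system by the lottery that Lemma 6 provides under $M$. No submission rate falls. The result is a threshold design with at most $m$ reviews per system. Hence the original design satisfies, for some $j$,
$$\sum_rw_r\operatorname{Var}(\mathbb E[e_j\mid r])\le G_m'.$$
The rest is as in Theorem 2(iii). Since Lemma 5 is uniform over designs, one value of $\mu$ works for all of them. □

### A.2 Proofs for Section 4

*Proof of Corollary 1.* Let $c_i=\frac12(\tanh(\Delta_i/2)+\tanh(\Delta_{i+1}/2))$, so that $\sum_ic_i=\kappa_2$. Fix $j$ and put $b_i=e^{-|\ell_i-\ell_j|}$, with $b_0=b_k=0$. Then
$$\sum_{i=1}^{k-1}c_ib_i=\frac12\sum_{x=1}^k\tanh(\Delta_x/2)(b_{x-1}+b_x)=\frac12\sum_{x=1}^k|b_x-b_{x-1}|=1.$$
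So the stated lottery attains $p_2/\kappa_2$.

For any lottery over single cutoffs, average the $k-1$ sums in $G$ with weights $c_j/\kappa_2$. By the same identity, the average is $p_2/\kappa_2$. Weight on $T=\emptyset$ only lowers it. Thus $G_2=p_2/\kappa_2$, and a maximizer makes all the sums equal to this value. It is unique because the matrix $(e^{-|\ell_i-\ell_j|})$ is positive definite. □

*Proof of Corollary 2.* The linear program restates Theorem 1 with $c_i=w_{\{i\}}/p_k$. Write $S_j$ for the left side of the first constraint, and set $S_0=0$. Then $S_j=e^{-\Delta_j}S_{j-1}+c_j$. Every feasible $c$ therefore satisfies
$$\sum_{j<x^*}c_j=S_{x^*-1}+\sum_{1<x<x^*}(1-e^{-\Delta_x})S_{x-1}\ge1+\sum_{1<x<x^*}(1-e^{-\Delta_x}).$$
Symmetrically, $\sum_{j\ge x^*}c_j\ge1+\sum_{x^*<x<k}(1-e^{-\Delta_x})$. By the recursion and its mirror image, $c_j=1-e^{-\max\{\Delta_j,\Delta_{j+1}\}}$ is feasible. Under the assumption on widths, it attains both bounds. □

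For Theorem 3, fix $\lambda\in(0,1)$ and write
$$D(y,z)=1-y^\lambda z^{1-\lambda}-(1-y)^\lambda(1-z)^{1-\lambda}$$
for the divergence of a binary review. This function is convex and vanishes on the diagonal. Where $y>z$, it is strictly increasing in $y$ and strictly decreasing in $z$. I first treat three grades with two equally informative cutoffs, and then reduce the general case to this one.

**Lemma 7.** *Let $0<y_1<y_2<1$ and $0<z_1<z_2<1$, with $y_i>z_i$ and $D(y_i,z_i)=\varepsilon$ for $i=1,2$. Let*
$$P=(y_1,\,y_2-y_1,\,1-y_2),\qquad Q=(z_1,\,z_2-z_1,\,1-z_2).$$
*If the middle grade has width at most $W$ under both, then $D_\lambda(P,Q)\le(1+\tanh(W/4))\,\varepsilon$.*

*Proof.* **Step 1: a common form for the three divergences.** Put
$$\alpha=y_1z_2-y_2z_1,\qquad\beta=(1-y_1)(1-z_2)-(1-y_2)(1-z_1).$$
Convexity along the segment from $(0,0)$ to $(y_2,z_2)$ gives $D(y_1,y_1z_2/y_2)<\varepsilon$, so $\alpha>0$. The segment from $(y_1,z_1)$ to $(1,1)$ likewise gives $\beta>0$.

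Let $J_i=y_i-z_i$ and $v_i=(1-t)y_i+tz_i$. For all $t$,
$$J_1v_2-J_2v_1=\alpha,\qquad J_2(1-v_1)-J_1(1-v_2)=\beta.$$
Define three positive affine functions of $t$:
$$\eta_1=J_2v_1/\alpha,\qquad\eta_2=J_1(1-v_2)/\beta,\qquad\zeta=1+\eta_1+\eta_2.$$
Then $1+\eta_1=J_1v_2/\alpha$, $\ 1+\eta_2=J_2(1-v_1)/\beta$, and $\zeta=J_1J_2(v_2-v_1)/(\alpha\beta)$. With $K=J_1^2J_2^2/(\alpha\beta)$,
$$\begin{aligned}
I_{\{1\}}&=\frac{J_1^2}{v_1(1-v_1)}=\frac K\zeta\Big(\frac1{\eta_1}+\frac1{1+\eta_2}\Big),\\
I_{\{2\}}&=\frac{J_2^2}{v_2(1-v_2)}=\frac K\zeta\Big(\frac1{\eta_2}+\frac1{1+\eta_1}\Big),\\
I_{\{1,2\}}-I_{\{2\}}&=\frac{\alpha^2}{v_1v_2(v_2-v_1)}=\frac K\zeta\Big(\frac1{\eta_1}-\frac1{1+\eta_1}\Big).
\end{aligned}$$
Let $K'=K\lambda(1-\lambda)/2$, and set
$$A_i=K'\,\mathbb E_\lambda\frac1{\zeta\eta_i},\qquad C_i=K'\,\mathbb E_\lambda\frac1{\zeta(1+\eta_i)}.$$
By Lemma 3,
$$\varepsilon=A_1+C_2=A_2+C_1,\qquad D_\lambda(P,Q)=A_1+A_2.\tag{6}$$

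**Step 2: $C_1C_2\ge e^{-W}A_1A_2$.** Let $\omega=\mathbb E_\lambda[t/\zeta]\big/\mathbb E_\lambda[1/\zeta]\in(0,1)$, and define
$$\Phi(c)=e^{\omega c}\,\mathbb E_\lambda\frac1{\zeta(t)(1-t+te^c)}.$$
The choice of $\omega$ gives $\Phi'(0)=0$. Substituting $t=e^s/(1+e^s)$ shows that $\Phi(c)$ is proportional to
$$\int_{\mathbb R}\frac{e^{\omega c+(1+\lambda)s}}{(1+e^s)\big(\zeta(0)+\zeta(1)e^s\big)(1+e^{s+c})}\,ds.$$
The integrand is log-concave in $(s,c)$. By Prékopa's theorem, $\Phi$ is log-concave. It therefore weakly decreases as $c$ moves away from 0 in either direction.

For any positive affine function $\eta$,
$$\Phi\Big(\log\frac{\eta(1)}{\eta(0)}\Big)=\eta(0)^{1-\omega}\eta(1)^\omega\,\mathbb E_\lambda\frac1{\zeta\eta}.$$
Replacing $\eta$ by $1+\eta$ moves the argument of $\Phi$ toward 0 without changing its sign. Writing $\chi_i=\eta_i/(1+\eta_i)$, we obtain
$$C_i/A_i\ge\chi_i(0)^{1-\omega}\chi_i(1)^\omega.$$
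The product $\chi_1\chi_2=v_1(1-v_2)/(v_2(1-v_1))$ is at least $e^{-W}$ at $t=0$ and $t=1$. Multiplying the inequalities for $i=1,2$ proves the claim.

**Step 3: conclusion.** By (6), $A_1-C_1=A_2-C_2$. Call this positive number $b$. Since $s\mapsto\log(1-b/s)$ is concave for $s>b$,
$$\frac{C_1+C_2}{A_1+A_2}\ge\sqrt{\frac{C_1C_2}{A_1A_2}}\ge e^{-W/2}.$$
By (6) again, $2\varepsilon\ge(1+e^{-W/2})D_\lambda(P,Q)$. Finally, $2/(1+e^{-W/2})=1+\tanh(W/4)$. □

**Lemma 8.** *In a two-state environment in $\mathcal E(\Delta)$, let $\varepsilon=\max_jD(F_L(j),F_H(j))$. There are nondecreasing sequences $(y_j)$ and $(z_j)$ in $(0,1)$ such that*
$$y_j\ge F_L(j),\qquad z_j\le F_H(j),\qquad D(y_j,z_j)=\varepsilon,$$
*and the log-odds of each sequence rises by at most $\Delta_j$ from $j-1$ to $j$.*

*Proof.* Work in log-odds coordinates $(Y,Z)$, and write $\tilde D(Y,Z)$ for $D$ in these coordinates.

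**The level curve.** For each $s\in\mathbb R$, there is a unique $h(s)>0$ with $\tilde D(s+h(s),s-h(s))=\varepsilon$. By the monotonicity of $D$, both coordinates of this point strictly increase in $s$. In particular, $h$ is continuous.

Let $\psi(s)=\log(1+e^s)$. Then
$$-\log(1-\tilde D(Y,Z))=\lambda\psi(Y)+(1-\lambda)\psi(Z)-\psi(\lambda Y+(1-\lambda)Z).$$
Fix $c>0$ and put $(Y,Z)=(s+c,s-c)$. By Taylor's formula, the right side equals $\int k_c(v)\psi''(s+v)\,dv$ for a tent function $k_c$ supported on $[-c,c]$. Both the tent and the logistic density $\psi''$ are log-concave. So the right side is log-concave in $s$, and it vanishes as $|s|\to\infty$.

Every set $\{s:h(s)\le c\}$ is therefore empty or a compact interval. Thus $h$ is nonincreasing up to a minimizer and nondecreasing after it. Let $(Y^*,Z^*)$ be the point of the curve at that minimizer. Between any two points on the branch below it, $Y$ rises by no more than $Z$. On the branch above it, $Z$ rises by no more than $Y$.

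**Moving the cutoffs to the curve.** Let $(Y_j,Z_j)$ be the log-odds of $(F_L(j),F_H(j))$. The MLRP gives $Y_j\ge Z_j$. Since $\tilde D(Y_j,Z_j)\le\varepsilon$, we cannot have both $Z_j<Z^*$ and $Y_j>Y^*$. Move each point as follows.

- If $Z_j<Z^*$, raise $Y_j$ until the point reaches the lower branch.
- If $Y_j>Y^*$, lower $Z_j$ until the point reaches the upper branch.
- Otherwise, move the point to $(Y^*,Z^*)$.

Each move weakly raises $Y_j$ and weakly lowers $Z_j$, and the order of the points is preserved.

Now consider points $j-1$ and $j$. If $Y_j\le Y^*$, both land on the closed lower branch, with second coordinates $\min\{Z_{j-1},Z^*\}$ and $\min\{Z_j,Z^*\}$. Both new gaps are then at most $Z_j-Z_{j-1}\le\Delta_j$. The case $Z_{j-1}\ge Z^*$ is symmetric. In the remaining case, $Y_j$ and $Z_{j-1}$ do not move, so neither gap grows. □

*Proof of Theorem 3.* **Part (i).** Let $\tilde P,\tilde Q$ have the distribution functions $(y_j),(z_j)$ from Lemma 8, with repeated points deleted. For each $c>0$, the MLRP gives
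$$\sum_x(P_L(x)-cP_H(x))^+=\max_{0\le j\le k}\big(F_L(j)-cF_H(j)\big)\le\sum_x(\tilde P(x)-c\tilde Q(x))^+.$$
Equivalently, $\sum\min\{P_L,cP_H\}\ge\sum\min\{\tilde P,c\tilde Q\}$. Since
$$y^\lambda z^{1-\lambda}=\lambda(1-\lambda)\int_0^\infty\min\{y,cz\}\,c^{\lambda-2}dc,$$
it follows that $D_\lambda(T^*)\le D_\lambda(\tilde P,\tilde Q)$.

Add the cutoffs of $(\tilde P,\tilde Q)$ one at a time, from the bottom. The first contributes divergence $\varepsilon$. Cutoff $j$ splits only the cell above cutoff $j-1$, so it adds the same amount as it would if cutoff $j-1$ were the only other one. By Lemma 7, this is at most $\varepsilon\tanh(\Delta_j/4)$. Summing gives $D_\lambda(T^*)\le\kappa_1\varepsilon$. The remaining claims follow by taking the $\lambda$ that attains $\nu(T^*)$ and applying Lemma 4.

**Part (ii).** Choose $\Delta'$ slightly below $\Delta$ so that $p_2<\kappa_1'p_k$, where $\kappa_1'$ is computed with $\Delta'$. Take cumulative probabilities $0=z_0<\dots<z_k=1$ with widths $\Delta'$. Let $J$ be the piecewise linear function through the points $(z_j,\sqrt{z_j(1-z_j)})$. It is concave, and $J(z)\le\sqrt{z(1-z)}$.

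The solution of $F'=J(F)$ with $F(0)=1/2$ is a distribution function with a positive density $f$. Its score $f'/f=J'(F)$ is bounded and nonincreasing, so $f$ is log-concave. Set
$$\tau_j=F^{-1}(z_j),\qquad f_L(s)=f(s+\mu/2),\qquad f_H(s)=f(s-\mu/2).$$
For small $\mu>0$, this environment is in $\mathcal E(\Delta)$. Since $\log f$ is Lipschitz, Lemma 5 applies with $g=-f'/f$.

Consider a set $C$ of probability $z\in(0,1)$ under $f$. Monotonicity of the score gives $-J(1-z)\le\int_Cf'\le J(z)$. Hence every binary review has
$$\operatorname{Var}(\mathbb E[g\mid r])=\frac{(\int_Cf')^2}{z(1-z)}\le1.$$

The function $g$ is constant on each grade. Write $z_j=\sin^2\varphi_j$ with $\varphi_j\in[0,\pi/2]$. Grade $x$ contributes to $\operatorname{Var}g$ the amount
$$\frac{(J(z_x)-J(z_{x-1}))^2}{z_x-z_{x-1}}=\frac{\sin(\varphi_x-\varphi_{x-1})}{\sin(\varphi_x+\varphi_{x-1})}-(z_x-z_{x-1})=\tanh(\Delta_x'/4)-(z_x-z_{x-1}),$$
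where $\Delta'_1=\Delta'_k=\infty$. Summing over all $k$ grades gives $\operatorname{Var}g=\kappa_1'$.

By Lemma 5, the benchmark has efficiency $\frac{\mu^2}8(p_k\kappa_1'+o(1))$, and every binary design has at most $\frac{\mu^2}8(p_2+o(1))$. Fix $\mu$ small and apply Lemma 4. □

*Proof of Corollary 3.* The width of grade $x$ in state $\theta$ is
$$\log\frac{F_\theta(x)}{F_\theta(x-1)}+\log\frac{1-F_\theta(x-1)}{1-F_\theta(x)}.$$
By the MLRP, the first term is largest at $\overline\theta$ and the second at $\underline\theta$. These upper bounds telescope, so $\sum_{x=2}^{k-1}\Delta_x\le\Lambda$. Now use $\tanh y\le y$. □

*Proof of Proposition 2.* Each of $e^{-d_T^-(j)}$, $e^{-d_T^+(j)}$ and $R_T(j)$ is the probability that $\{\ell_i:i\in T\}$ meets a random interval whose distribution does not depend on $T$.

For the first two, use $[\ell_j-\xi,\ell_j]$ and $[\ell_j,\ell_j+\xi]$, with $\xi$ standard exponential. For the third, note that $K_s(y)=\exp(-s(\coth(y/2)-1))$ is a continuous distribution function on $(0,\infty)$ for each $s>0$, and that
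$$\frac2{\coth(y/2)+\coth(y'/2)}=\int_0^\infty2e^{-2s}K_s(y)K_s(y')\,ds.$$
The left side is therefore the joint distribution function of a positive pair $(\xi,\xi')$. Use the interval $[\ell_j-\xi,\ell_j+\xi']$.

A design with inclusion probabilities $\iota$ meets a set $C$ of consecutive cutoffs with probability at most $\min\{1,\sum_{i\in C}\iota_i\}$. The sliding scale attains this bound for all such sets at once. It therefore maximizes every sum appearing in $B$ and $G$. □

### A.3 Proofs for Section 5

*Proof of Proposition 3.* Let a reviewer be *willing* with probability $q(s)$, and let a willing reviewer submit with probability $p_m$. Conditional on willingness, the densities are proportional to $qf_\theta$, so the MLRP still holds.

For willing reviewers, each of the proofs above gives, for every full-support $\pi$,
$$\sum_Tw_TV_\pi(T)\ge c\,p_kV_\pi(T^*),\qquad\sum_Tw_T\ge c\,p_k.\tag{7}$$
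Here $c\ge1$ is $B(\sigma)/p_k$, $G(\sigma)/p_k$ or $p_2/(\kappa_1p_k)$. The function $\Psi$ is the decision value, minus the variance, minus the entropy, or $-\pi_\theta^\lambda\pi_{\theta'}^{1-\lambda}$. In the last case, $V_\pi(T)=\pi_\theta^\lambda\pi_{\theta'}^{1-\lambda}D_\lambda(T)$. All these functions are convex.

Fix $\pi$. Subtract from $\Psi$ an affine function that supports it at the belief following silence under the benchmark. This changes no expected increase, and it makes $\Psi\ge0$, with equality at that belief.

Let $\bar q$ be the probability of willingness and $\pi'$ the belief conditional on it. After one reviewer, the expected value of $\Psi$ under the benchmark is
$$\bar q\,p_k\big(V_{\pi'}(T^*)+\Psi(\pi')\big).$$
Under $\sigma$, it is at least $\bar q\sum_Tw_T\big(V_{\pi'}(T)+\Psi(\pi')\big)$. By (7), this is at least $c$ times as large. Since $\Psi(\pi)\ge0$, the expected increase in $\Psi$ is also at least $c$ times as large.

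The arguments of Lemmas 2 and 4 now apply unchanged. For Theorem 3(i), choose the cutoff using the $\lambda$ that is optimal for the benchmark when silence is included. □

*Proof of Proposition 4.* In the proof of Theorem 1, let $a(x)$ be the highest optimal action given the benchmark cell that contains $x$. Then $\delta_j=\delta_j'=0$ unless $j\in T^*$, and the sufficiency argument is otherwise the same.

For Lemma 1, put $\bar g=\mathbb E[g\mid T^*]$. This function is nondecreasing and has steps only at cutoffs in $T^*$. The proof of the lemma gives
$$\sum_Tw_T\operatorname{Var}(\mathbb E[\bar g\mid T])\ge G(\sigma)\operatorname{Var}(\bar g),$$
with the restricted minimum. The function $\psi=\mathbb E[\bar g\mid T]$ is also nondecreasing, so
$$\mathbb E[(g-\bar g)\psi]=\mathbb E\operatorname{Cov}(g,\psi\mid T^*)\ge0.$$
Hence $\operatorname{Cov}(\mathbb E[g\mid T],\psi)\ge\operatorname{Var}\psi$. By Cauchy–Schwarz, $\operatorname{Var}(\mathbb E[g\mid T])\ge\operatorname{Var}\psi$. Combining the two bounds,
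$$\sum_Tw_T\operatorname{Var}(\mathbb E[g\mid T])\ge G(\sigma)\operatorname{Var}(\mathbb E[g\mid T^*]).$$
This is the inequality used in Theorem 2(i)–(ii).

For the converses, take a cutoff $j\in T^*$ at which the condition fails. The necessity argument for Theorem 1 is unchanged. For Theorem 2(iii), keep only states $j$ and $j+1$ of environment (5). The benchmark reveals $h_j$ exactly, so the same comparison of efficiencies applies. □
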